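# Limits of adaptive trace norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, reweighting the trace norm with the least-squares estimate gives rank consistency for every invertible design. We determine the cost of this approach when the rank $r$ grows. For $p\times p$ matrices with $r\le p^{2/3}$ and well-conditioned designs, we ask by what factor the smallest nonzero singular value must exceed the noise level for an estimate to have the correct rank, be accurate in spectral norm, and be efficient. The factor is of order $r^{1/4}$ for the adaptive trace norm with the best weight function. It is of order $r^{1/8}$ for the best nondecreasing penalty on singular values, convex or not, whereas a constant suffices for unrestricted estimates. Both lower bounds hold for designs with condition number arbitrarily close to one, and both are attained.

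## 1. Introduction

Much of the theory of the Lasso carries over to low-rank matrices. Bach (2008) showed that trace norm minimization is consistent and rank consistent when a certain matrix $\Lambda$ satisfies $\|\Lambda\|_2<1$, and cannot be both when $\|\Lambda\|_2>1$. He also extended the adaptive Lasso (Zou, 2006), by penalizing $\|AXB\|_*$ with weights $A,B$ built from the singular values of the least-squares estimate raised to a power $-\gamma$, $\gamma\in(0,1]$. No condition on $\Lambda$ is then needed. These results are asymptotic in fixed dimension and do not say how strong the signal must be.

For sparse vectors and well-conditioned designs, removing the consistency condition costs nothing. Once the nonzero coefficients exceed a constant times the sup-norm error of least squares, thresholding finds the support. The adaptive Lasso with suitable two-level weights then approximates least squares on that support arbitrarily well, and $\ell_0$ penalization selects the support at the same signal level (Zhang and Zhang, 2012).

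For matrices, the corresponding noise level is $\tau=\sigma\sqrt{p/n}$. Frobenius error bounds (Candès and Plan, 2011; Negahban and Wainwright, 2011) give the rank after thresholding when the nonzero singular values are of order at least $\sqrt r\,\tau$. Gui and Gu (2015) assume the same order for nonconvex penalties. The level $\tau$ is reached in multivariate regression (Bunea et al., 2011), and when the restricted isometry constant is $O(r^{-1/2})$ (Carpentier and Kim, 2018). With a small fixed isometry constant, McRae (2024) bounds the rank of the trace norm estimate by $1.1r$. The closest lower bounds for families of penalties concern prediction error, for ill-conditioned designs (Zhang et al., 2017) or convex penalties (Bellec, 2018).

In this paper, we show that the analogy with vectors fails by a power of the rank, and we find the power. Section 4 treats all nondecreasing penalties on singular values, for which the threshold is $r^{1/8}\tau$. Section 5 treats the adaptive trace norm with any nonincreasing weight function, for which it is $r^{1/4}\tau$. We also show there that the restriction $\gamma\le1$ is necessary for efficiency together with rank consistency. Proofs are given in the appendices.

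## 2. Notations

We write $\|X\|_2$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and trace norms, $\langle X,X'\rangle=\operatorname{tr}X^\top X'$, and $X^\dagger$ for the pseudo-inverse. For a projector $P$, we set $P^\perp=I-P$. A matrix $N$ is *normal at* $X$ if $X^\top N=0$ and $NX^\top=0$.

The population matrix is $\mathbf W=\mathbf U\mathbf S\mathbf V^\top$, and $\mathbf s$ is its smallest nonzero singular value. Blocks $X_{11},X_{12},X_{21},X_{22}$ are taken in the bases $(\mathbf U,\mathbf U_\perp)$ and $(\mathbf V,\mathbf V_\perp)$, and are padded with zeros when needed. The tangent space is $T=\{X:X_{22}=0\}$, with orthogonal projection $\mathcal P_T$. We let $\Pi$ denote truncation of the singular value decomposition (SVD) at the rank of $\mathbf W$.

A number $\kappa>1$ is fixed throughout. The positive constants $c,C$ may change from line to line. They depend only on $\kappa$, and also on the tolerance $\varepsilon$ in statements that begin by fixing it. We write $O_2(a)$ and $O_F(a)$ for matrices of spectral or Frobenius norm at most $Ca$. "With high probability" (w.h.p.) means with probability at least $1-Ce^{-cr}$.

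## 3. Penalized least squares

### 3.1 Assumptions

We observe $(M_i,z_i)\in\mathbb R^{p\times p}\times\mathbb R$ for $i=1,\dots,n$.

- **(A1)** The $M_i$ are deterministic. The $z_i$ are independent and normal, with means $\langle\mathbf W,M_i\rangle$ and variance $\sigma^2$.
- **(A2)** The operator $\Sigma X=\frac1n\sum_i\langle M_i,X\rangle M_i$ has its eigenvalues in $[1/\kappa,\kappa]$.
- **(A3)** $\mathbf W$ has rank $r$, where $C\le r\le p^{2/3}$.

Every $\Sigma$ as in (A2) comes from a design as soon as $n\ge p^2$. The least-squares estimate is $Y=\mathbf W+\Xi$, where $\Xi$ is centered normal with covariance $\sigma^2n^{-1}\Sigma^{-1}$. The spectral norm of $\Xi$ is of order $\tau=\sigma\sqrt{p/n}$. Up to an additive constant, the square loss and its negative gradient are
$$L(X)=\tfrac12\langle X-Y,\Sigma(X-Y)\rangle,\qquad R(X)=\Sigma(Y-X).$$

### 3.2 Oracle property

Let $\mathbf W+D$ be the minimizer of $L$ over $T$. Then $\mathbb E\|D\|_F^2$ is of order $r\tau^2$. We say that $\hat W$ has the *$\varepsilon$-oracle property* if:

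- **(O1)** $\operatorname{rank}\hat W=r$;
- **(O2)** $\|\hat W-\mathbf W\|_2\le\varepsilon\,\mathbf s$;
- **(O3)** $\|\hat W-\mathbf W-D\|_F\le\varepsilon\sqrt r\,\tau$.

These are finite-sample forms of rank consistency, consistency and efficiency.

The benchmark $D$ has $r(2p-r)$ degrees of freedom. The limiting covariance stated for the adaptive version in Section 5 of Bach (2008, arXiv version) has rank only $r^2$. That formula cannot hold for all $\mathbf W$. Indeed, with i.i.d. sampling and Gaussian noise, the almost-everywhere convolution theorem (van der Vaart, 1998, Theorem 8.9) shows that the limit law has that of $\sqrt nD$ as a convolution factor, for almost every $\mathbf W$ of rank $r$.

### 3.3 Two special cases

All our lower bounds use the following instances. Let $P_0$ be the projector on the first $r$ coordinates, $H=P_0/\sqrt r$, and $e$ the $(r+1)$-th basis vector. Let $J$ consist of the first $r$ columns of $I_{p-r}$. Fix $\delta\in(0,1/20]$, depending only on $\kappa$ and small enough for (A2) to hold in both cases.

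**Instance I($s$).** Take $\mathbf W=sP_0$ and
$$\Sigma X=X+\delta\langle H,X\rangle\,ee^\top+\delta\,(e^\top Xe)\,H .$$
This is a rank-two perturbation of the identity, with $\|\Lambda\|_2=\delta\sqrt r$.

**Instance II($s$).** Take $\mathbf W=2sP_0$ and $\Sigma=\mathcal A^\top\mathcal A$, where
$$\mathcal AX=\begin{pmatrix}X_{11}&X_{12}-\delta J^\top X_{22}\\ X_{21}-\delta X_{22}J&X_{22}\end{pmatrix}.$$
Here the singular subspaces of $Y$ are inefficient estimates of those of $\mathbf W$.

## 4. Consistency results

Under (A1)–(A3), the oracle property holds uniformly:

a) for some estimate, as soon as $\mathbf s\ge C\tau$;

b) for the best spectral penalty, from $\mathbf s\asymp r^{1/8}\tau$ and not below (Sections 4.1 and 4.2);

c) for the best adaptive trace norm, from $\mathbf s\asymp r^{1/4}\tau$ and not below (Section 5).

For a), let $X^*$ minimize $L$ among matrices of rank at most $r$. Let $X'$ be its Frobenius projection on $\{X:\|X-Y\|_2\le C_0\tau\}$, for a large constant $C_0$. The rank need not be known, since w.h.p. it is the number of singular values of $Y$ above $C_0\tau$. The following is proved in Appendix C.2.

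**Proposition 1.** *Fix $\varepsilon>0$ and assume (A1)–(A3). If $\mathbf s\ge C\tau$, then w.h.p. $\Pi(X')$ has the $\varepsilon$-oracle property.*

### 4.1 Lower bounds for spectral penalties

A *spectral penalty* is a symmetric function $\Omega$ of the singular values, nondecreasing in each of them, with values in $[0,\infty]$ and $\Omega(0)=0$. Examples are the trace norm, Schatten quasi-norms, SCAD, MCP, information criteria and rank constraints. The next two theorems are proved in Appendix C.3.

**Theorem 2.** *Consider Instance I($s$) with $C\tau\le s\le c\,r^{1/8}\tau$. W.h.p., simultaneously for all spectral penalties $\Omega$, every global minimizer $\hat W$ of $L+\Omega$ satisfies*
$$\operatorname{rank}\hat W\ne r\qquad\text{or}\qquad\|\hat W-\mathbf W\|_2>s/3 .$$

The penalty may therefore be chosen after seeing the data, and even with knowledge of $\mathbf W$. In particular, at $s=cr^{1/8}\tau$, maximum likelihood with the true rank has spectral error at least of order $r^{1/8}\tau$, while unconstrained least squares has error of order $\tau$.

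The mechanism can be described informally. In white noise and at fixed rank, a singular value $s$ is observed as $s+\tau^2/s$, and the two cosines between true and observed singular vectors have product $1-\tau^2/s^2$ (Benaych-Georges and Nadakuditi, 2012). Truncation thus estimates each diagonal entry of $\mathbf S$ by $s-\tau^4/s^3$, and a penalty can only shrink further. As with incidental parameters (Neyman and Scott, 1948), the $r$ small biases add up. Instance I sends their sum to the single direction $ee^\top$, where it appears as a singular value of order $\sqrt r\,\tau^4/s^3$. This exceeds $s$ when $s\ll r^{1/8}\tau$.

For the usual penalties, rank selection alone already fails.

**Theorem 3.** *Take $\Sigma$ from Instance I. Let $\Omega$ be a nonrandom spectral penalty of the form $\sum_i\varphi(s_i(X))$ or $\pi(\operatorname{rank}X)$, where $s_i(X)$ are the singular values. Suppose that for every $\mathbf W$ of rank between $1$ and $r+1$ with $\mathbf s\ge s$, some global minimizer of $L+\Omega$ has the rank of $\mathbf W$ with probability at least $1/2$. Then $s\ge c\,r^{1/8}\tau$.*

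### 4.2 Attaining the bound

The rank penalty matches both theorems (proof in Appendix C.2).

**Theorem 4.** *Fix $\varepsilon>0$ and assume (A1)–(A3). Let $\mu=C_1r^{1/4}\tau^2$ for a suitable constant $C_1$. If $\mathbf s\ge Cr^{1/8}\tau$, then w.h.p. every global minimizer of $L+\mu\operatorname{rank}$ has the $\varepsilon$-oracle property. The same $\mu$ gives the correct rank w.h.p. for any $\mathbf W$ of rank between $1$ and $r+1$ with $\mathbf s\ge Cr^{1/8}\tau$.*

## 5. Adaptive version

Write $Y=U\operatorname{Diag}(y)V^\top$. A *weight function* is a nonincreasing $f:(0,\infty)\to(0,\infty)$. We consider
$$\hat W_{f,\lambda}=\arg\min_X\;L(X)+\lambda\|AXB\|_*,\qquad A=U\operatorname{Diag}(f(y))U^\top,\quad B=V\operatorname{Diag}(f(y))V^\top .$$
The estimate of Bach (2008) corresponds to $f(y)=y^{-\gamma}$. The relevant quantity is the ratio of the weight on the signal to the weight on the noise,
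$$\omega_f(s)=f(3s/2)\,/\,f(3\tau/2).$$
The two instances constrain it in opposite directions. There is a constant $\varepsilon_0>0$ for which the following hold (proofs in Appendices C.4 and C.5).

**Proposition 5.** *Consider Instance I($s$) with $s\ge C\tau$. W.h.p., for all $f$ and $\lambda>0$, if $\hat W_{f,\lambda}$ satisfies (O1) and (O2) with $\varepsilon=\varepsilon_0$, then $\omega_f(s)\le Cr^{-1/4}$.*

**Proposition 6.** *Consider Instance II($s$) with $s\ge C\tau$. W.h.p., for all $f$ and $\lambda>0$, if $\hat W_{f,\lambda}$ satisfies (O1) and (O3) with $\varepsilon=\varepsilon_0$, then $\omega_f(s)\ge c\,\tau/s$.*

The first constraint says that the weights must be steep enough to offset $\|\Lambda\|_2$. The second has no counterpart for the Lasso. An efficient estimate must turn the singular subspaces of $Y$ by an angle of order $\tau/s$, and the weights multiply the tangent of that angle by about $1/\omega_f$. When the resulting angle is large, raising the rank is cheaper than turning.

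At $s=c\,r^{1/4}\tau$ with $c$ small, no value of $\omega_f(s)$ meets both constraints. This proves our main lower bound.

**Theorem 7.** *Let $f$ be any weight function, possibly depending on $n,p,r$ and $\sigma$. There is an instance satisfying (A1)–(A3), with $\mathbf s\ge c\,r^{1/4}\tau$, on which w.h.p. no point of the path $(\hat W_{f,\lambda})_{\lambda>0}$ has the $\varepsilon_0$-oracle property.*

For power weights, $\omega_f(s)=(\tau/s)^\gamma$, and the two propositions give the following.

**Corollary 8.** *Let $f(y)=y^{-\gamma}$ and $s\ge C\tau$. Suppose that on each of Instances I($s$) and II($s$), the path contains an estimate with the $\varepsilon_0$-oracle property with probability at least $1/2$. Then*
$$c\,r^{1/4}\le(s/\tau)^\gamma\le C\,s/\tau .$$

An exponent $\gamma\le1$ thus requires $s/\tau$ to be at least of order $r^{1/(4\gamma)}$. An exponent $\gamma>1$ fails for all large $n$, even in fixed dimension.

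The bound of Theorem 7 is attained by weights with two levels, of the type used to encode prior subspaces by Eftekhari et al. (2018). The proof is in Appendix C.6.

**Theorem 9.** *Fix $\varepsilon>0$ and assume (A1)–(A3). For suitable constants $C_0$ and $\lambda_0$, let $\lambda=\lambda_0\tau$, and let $f=1$ on $(0,C_0\tau]$ and $f=\lambda_0^{-1/2}r^{-1/4}$ on $(C_0\tau,\infty)$. If $\mathbf s\ge Cr^{1/4}\tau$, then w.h.p. $\hat W_{f,\lambda}$ has the $\varepsilon$-oracle property, and $\|\hat W_{f,\lambda}-\mathbf W\|_2\le C\tau$.*

## 6. Conclusion

We have found how much signal is needed to remove the consistency condition of trace norm minimization. In terms of sample size, the best reweighting needs $n\gtrsim r^{1/2}\sigma^2p/\mathbf s^2$, and the best spectral penalty needs $n\gtrsim r^{1/4}\sigma^2p/\mathbf s^2$. Both orders are sharp, and neither power of $r$ is needed by unrestricted estimates.

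Our results are limited to square matrices, Gaussian noise, well-conditioned fixed designs and $r\le p^{2/3}$. Theorem 7 allows any choice of $\lambda$, but not a weight function tailored to the design. We have not determined whether power weights attain the exponent $1/(4\gamma)$ of Corollary 8.

## Appendix A. Tools for singular values and Gaussian matrices

From now on we rescale so that $\tau=1$, and $\Xi$ has covariance $p^{-1}\Sigma^{-1}$. We let $P,Q$ be the projectors on the column and row spaces of $\Pi(Y)$, and $Y_\perp=Y-\Pi(Y)$.

### A.1 Expansion of the truncated SVD

We use the contour integral method of Kato (1966), as in Appendix A of Bach (2008), but carry it to higher order.

**Lemma 10.** *Let $\mathbf W$ have rank at most $2r$ and let $\|Z\|_2\le c\,\mathbf s$. Then*
$$\Pi(\mathbf W+Z)=\mathbf W+\mathcal P_TZ+\Psi(Z),\qquad\Psi(Z)=\sum_{j\ge2}\Psi_j(Z,\dots,Z),$$
*where the $\Psi_j$ are symmetric multilinear maps satisfying*
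$$\|\Psi_j(Z_1,\dots,Z_j)\|_2\le C^j\mathbf s^{1-j}\prod_i\|Z_i\|_2,$$
$$\|\Psi_j(Z_1,\dots,Z_j)\|_F\le C^j\mathbf s^{1-j}\min\{\|Z_1\|_F,\sqrt r\|Z_1\|_2\}\prod_{i\ge2}\|Z_i\|_2 .$$
*Moreover,*
$$\Psi_2(Z,Z)=\begin{pmatrix}0&\mathbf S^{-1}Z_{21}^\top Z_{22}\\ Z_{22}Z_{12}^\top\mathbf S^{-1}&Z_{21}\mathbf S^{-1}Z_{12}\end{pmatrix}.$$

**Proof.** Write $\bar X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ and $\mathcal R=(\zeta-\bar{\mathbf W})^{-1}$. The matrix $\mathbf W+Z-\Pi(\mathbf W+Z)$ is the upper right block of
$$\frac1{2\pi i}\oint_{|\zeta|=\mathbf s/2}\zeta(\zeta-\bar{\mathbf W}-\bar Z)^{-1}d\zeta=\sum_{j\ge0}\frac1{2\pi i}\oint\zeta\,\mathcal R(\bar Z\mathcal R)^j\,d\zeta. \tag{1}$$
Near zero, $\mathcal R=E_0/\zeta-\bar{\mathbf W}^\dagger+O(\zeta)$, where $E_0$ projects on the kernel of $\bar{\mathbf W}$. The terms $j=0,1,2$ are therefore $0$, $E_0\bar ZE_0$, and
$$-\big(E_0\bar ZE_0\bar Z\bar{\mathbf W}^\dagger+E_0\bar Z\bar{\mathbf W}^\dagger\bar ZE_0+\bar{\mathbf W}^\dagger\bar ZE_0\bar ZE_0\big).$$
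This gives the formulas.

On the contour, $\|\mathcal R\|_2\le2/\mathbf s$, which gives the bounds not involving $r$. For the remaining bound, replace the $j+1$ resolvents by $\zeta^{-1}I$ one at a time. Each difference $\mathcal R-\zeta^{-1}I$ has rank at most $4r$, hence Frobenius norm at most $C\sqrt r/\mathbf s$. The term left at the end integrates to zero when $j\ge2$. ∎

In particular, if $\|\Xi\|_2\le C$ and $\mathbf s$ is large, then $Y_\perp=\Xi_{22}+O_2(1/\mathbf s)$. Also $P^\perp\mathbf W=Y_\perp-P^\perp\Xi=O_2(1)$, so $P=\mathbf U\mathbf U^\top+O_2(1/\mathbf s)$. The same holds on the right for $Q$.

**Lemma 11.** *If $\mathbf W=sP_0$, $\|\Xi\|_2\le C$ and $s$ is large, then*
$$\langle P_0,Y_\perp\rangle=\frac{\operatorname{tr}\Xi_{12}\Xi_{22}^\top\Xi_{21}}{s^2}+\frac{\|\Xi_{12}\Xi_{22}^\top\|_F^2+\|\Xi_{21}^\top\Xi_{22}\|_F^2-\|\Xi_{21}\Xi_{12}\|_F^2}{s^3}+O\Big(\frac{r\|\Xi_{11}\|_2}{s^3}+\frac r{s^4}\Big).$$

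**Proof.** Insert (1) in $\langle P_0,Y_\perp\rangle=\frac12\operatorname{tr}\bar P_0\bar Y_\perp$. The two outer resolvents combine into
$$\mathcal R\bar P_0\mathcal R=s^{-2}\bar P_0+2\zeta s^{-3}\bar P_0^2+O(\zeta^2).$$
A nonzero residue needs at least two inner factors $E_0/\zeta$, so the terms $j\le2$ vanish.

The term $j=3$ is $\frac1{2s^2}\operatorname{tr}\bar P_0\bar\Xi E_0\bar\Xi E_0\bar\Xi$. The term $j=4$ is
$$\frac1{s^3}\operatorname{tr}\bar P_0^2\bar\Xi(E_0\bar\Xi)^3-\frac1{2s^3}\operatorname{tr}\big[(\bar P_0\bar\Xi E_0\bar\Xi)^2\big],$$
plus two terms containing $\bar P_0\bar\Xi\bar P_0$, which are $O(r\|\Xi_{11}\|_2/s^3)$. Expanding in blocks gives the stated expression. The terms $j\ge5$ contribute $O(r/s^4)$ by Lemma 10. ∎

### A.2 Gaussian estimates

**Lemma 12.** *Let $\Xi$ be centered Gaussian with covariance at most $(\kappa/p)I$. Let $F(\Xi)$ be a locally Lipschitz $k\times k$ matrix, and let $\ell(\Xi)$ be the norm of its differential for the Frobenius norms. For $q\ge k$,*
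$$\big(\mathbb E\|F-\mathbb EF\|_2^q\big)^{1/q}\le C\sqrt{q/p}\;(\mathbb E\ell^q)^{1/q}.$$
*With a larger $C$, the right side bounds $\|F-\mathbb EF\|_2$ with probability at least $1-e^{-q}$.*

**Proof.** A locally Lipschitz real function $h$ of a standard Gaussian vector satisfies $\|h-\mathbb Eh\|_{L^q}\le C\sqrt q\,\||\nabla h|\|_{L^q}$ (Pisier, 1986). Apply this to $u^\top Fv$, for $u,v$ in a $1/4$-net of the sphere, and sum the $q$-th moments over the at most $81^k$ pairs. The last claim is Markov's inequality. ∎

Thus the image of $\Xi$ under any fixed linear map of norm at most $C$ is $O_2(1)$ w.h.p. We use this without further mention.

**Lemma 13.** *In both instances, for $s\ge C$, w.h.p. and up to errors $O_2(r^{-1/4})$,*
$$J^\top(\Xi_{22}^\top\Xi_{22})^kJ=J^\top(\Xi_{22}\Xi_{22}^\top)^kJ=c_kI\quad(k\le3),\qquad J^\top\Xi_{22}\Xi_{22}^\top\Xi_{22}J=0, \tag{2}$$
*where $(c_1,c_2,c_3)=(1,2,5)$. Moreover, w.h.p.:*

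*(i) $Y_\perp$ has at least $r$ singular values above $3/2$;*

*(ii) the projections of $e$ on the spans of the left, and of the right, singular vectors of $Y_\perp$ with singular value above $3/2$ have norm at least $c$;*

*(iii) in Instance I, $\langle H,Y_\perp\rangle\ge\sqrt r/(2s^3)-C$.*

**Proof.** Let $\Xi^\circ$ have independent $N(0,1/p)$ entries. In Instance II we may take $\Xi=\mathcal A^{-1}\Xi^\circ$, so that $\Xi_{22}=\Xi_{22}^\circ$. In Instance I we may take $\Xi=\Sigma^{-1/2}\Xi^\circ$. Then $\Xi-\Xi^\circ$ is Gaussian in a fixed plane, and is $O_F(\sqrt{r/p})$ w.h.p. Note that $\sqrt{r/p}\le r^{-1/4}$.

For $\Xi^\circ$, Wick's formula shows that the matrices in (2) have the stated means up to $O_2(r/p)$. Lemma 12 with $k=q=r$ then gives (2).

By (2), a vector $w$ in the $r$-dimensional range of $\Xi_{22}^\top\Xi_{22}J$ satisfies $\|\Xi_{22}w\|^2=(5/2+O(r^{-1/4}))\|w\|^2$. Since $5/2>9/4$, this gives (i).

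Also, $e^\top(Y_\perp Y_\perp^\top)^2(Y_\perp Y_\perp^\top-\frac94I)e=\frac12+O(r^{-1/4}+1/s)$. As $\|Y_\perp\|_2\le C$, this gives (ii) on the left. The right side is symmetric.

For (iii), the same application of Lemma 12 shows that, up to $O_2(r^{-1/4})$, we have $\Xi_{11}=0$ and
$$\Xi_{12}\Xi_{12}^\top=\Xi_{21}^\top\Xi_{21}=\Xi_{12}\Xi_{22}^\top\Xi_{22}\Xi_{12}^\top=\Xi_{21}^\top\Xi_{22}\Xi_{22}^\top\Xi_{21}=I .$$
Each squared norm in Lemma 11 is therefore $r(1+O(r^{-1/4}))$. The cubic trace is an odd function of $\Xi$ whose gradient has norm at most $C\sqrt r\|\Xi\|_2^2$, so it is $O(\sqrt r)$ w.h.p. Dividing by $\sqrt r$ gives (iii). ∎

## Appendix B. Some facts about the penalties

**Lemma 14.** *Let $\Sigma\preceq2I$, and let $X$ minimize $L+\Omega$ for a spectral penalty $\Omega$. There are orthonormal bases in which $X=\sum_ix_iu_iv_i^\top$ and $R(X)=\sum_id_iu_iv_i^\top$, with $x_i,d_i\ge0$ and with both $(x_i)$ and $(x_i+d_i/2)$ nonincreasing.*

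**Proof.** Let $R=R(X)$. We have $L(X')\le L(X)-\langle R,X'-X\rangle+\|X'-X\|_F^2$, with equality at $X'=X$. Hence $X$ minimizes $\|X'-X-R/2\|_F^2+\Omega(X')$.

In particular, $X$ maximizes $\langle X',X+R/2\rangle$ among matrices with its singular values. By the equality case of von Neumann's trace inequality (Lewis, 1995), $X$ and $X+R/2$ have a simultaneous ordered SVD. If some $d_i$ were negative, replacing $x_i$ by $x_i+d_i/2\ge0$ would lower the first term without raising $\Omega$. ∎

For a matrix with thin SVD $\Theta=USV^\top$, write $\operatorname{sgn}\Theta=UV^\top$. We recall two facts (Bach, 2008, Appendix B). The subdifferential $\partial\|\Theta\|_*$ consists of the matrices $\operatorname{sgn}\Theta+N$ with $N$ normal at $\Theta$ and $\|N\|_2\le1$. The derivative in the direction $\Delta$ is $\langle UV^\top,\Delta\rangle+\|U_\perp^\top\Delta V_\perp\|_*$. In particular, $X=\hat W_{f,\lambda}$ if and only if
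$$\lambda^{-1}A^{-1}R(X)B^{-1}\in\partial\|AXB\|_*, \tag{3}$$
where the subdifferential is that of the trace norm at the point $AXB$.

In the next two lemmas, $\Theta_{11}$ is an invertible $r\times r$ block, $K_1=\Theta_{21}\Theta_{11}^{-1}$ and $K_2=\Theta_{11}^{-1}\Theta_{12}$.

**Lemma 15.** *If $\|K_1\|_2,\|K_2\|_2\le1/4$, and some $G\in\partial\|\Theta\|_*$ has $\|G_{22}\|_2\le1/4$, then $\Theta$ has rank $r$.*

**Proof.** Write $\Theta=\Theta^\circ+\Delta$, where $\Delta$ is the Schur complement placed in the lower right block. Then $\Theta^\circ$ has rank $r$, and its column and row spaces are the graphs of $K_1$ and $K_2^\top$. The directional derivative at $\Theta^\circ$ gives
$$\|\Theta\|_*-\|\Theta^\circ\|_*\ge\big(\tfrac{16}{17}-\tfrac1{16}\big)\|\Delta\|_* .$$
The left side is at most $\langle G,\Delta\rangle\le\frac14\|\Delta\|_*$, so $\Delta=0$. ∎

**Lemma 16.** *Consider the triples $(\Theta_{11},\Theta_{21},\Theta_{12})$ for which $\Theta_{11}-\mathbf S$, $\Theta_{21}$ and $\Theta_{12}$ have spectral norm at most $\mathbf s/8$. Complete each to a matrix $\Theta$ of rank $r$. There is a matrix function $\Gamma$ of the triple such that:*

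*(i) $\Gamma_{22}=0$ and $\|\Gamma\|_2\le2$;*

*(ii) $\Gamma+N\in\partial\|\Theta\|_*$ whenever $N$ is normal at $\Theta$ and $\|N_{22}\|_2\le1/2$;*

*(iii) $\Gamma$ is $(C/\mathbf s)$-Lipschitz in Frobenius norm;*

*(iv) its off-diagonal part $\Gamma_{\rm off}$ is odd in $(\Theta_{21},\Theta_{12})$.*

**Proof.** The matrices normal at $\Theta$ are those of the form $\nu(N_{22})=\binom{-K_1^\top}{I}N_{22}\,(-K_2^\top\;\;I)$. Since $\|K_i\|_2\le1/7$, we have $\|\nu(N_{22})\|_2\le\frac{50}{49}\|N_{22}\|_2$ and $\|(\operatorname{sgn}\Theta)_{22}\|_2\le\frac1{49}$. Thus $\Gamma=\operatorname{sgn}\Theta-\nu((\operatorname{sgn}\Theta)_{22})$ satisfies (i) and (ii).

On this convex set of triples, $\Theta$ is $C$-Lipschitz and the $K_i$ are $(C/\mathbf s)$-Lipschitz. The nonzero singular values of $\Theta$ exceed $\mathbf s/2$, so $\overline{\operatorname{sgn}\Theta}=h(\bar\Theta)$ for a fixed $(2/\mathbf s)$-Lipschitz function $h$. A Lipschitz function of symmetric matrices keeps its constant in Frobenius norm (Bhatia, 1997, Chapter VII). This gives (iii).

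Conjugation by $\operatorname{Diag}(I,-I)$ gives (iv). ∎

## Appendix C. Proofs

### C.1 An almost stationary point

Here $\mathbf W$ has rank $k\le2r$, and $s=\mathbf s\ge C$. The oracle residual $R_0=\Sigma(\Xi-D)$ lies in $T^\perp$ and is independent of $D$.

The operator $\mathcal M=\Sigma\mathcal P_T+\mathcal P_T^\perp$ is block triangular, with diagonal blocks $\mathcal P_T\Sigma\mathcal P_T$ and the identity. Hence $\mathcal M$, $\mathcal M^{-1}$ and $\mathcal K=\mathcal M^{-1}(I-\Sigma)$ have norm at most $C$. Put $Z_1=D+R_0=\mathcal M^{-1}\Sigma\Xi$.

For any $Z=O_2(1)$, let $X_0=\Pi(\mathbf W+Z)$ and $N_0=\mathbf W+Z-X_0$. Then $X_0-\mathbf W$ and $N_0$ are $O_2(1)$, and $N_0$ is normal at $X_0$. By Lemma 10,
$$R(X_0)-N_0=\mathcal M\big(Z_1-Z+\mathcal K\Psi(Z)\big). \tag{4}$$

Let $m=\mathbb E\Psi_2(Z_1,Z_1)$. By independence of $D$ and $R_0$, we have $m=\mathbb E[D_{21}\mathbf S^{-1}D_{12}]$. This is a sum of $k$ cross-covariance matrices, each of spectral norm at most $\kappa/p$, with coefficients at most $1/s$. Therefore
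$$\|m\|_F\le\frac{Cr}{s\sqrt p}\le\frac{Cr^{1/4}}s . \tag{5}$$

Define
$$Z_2=\mathcal K\big(\Psi_2(Z_1,Z_1)-m\big),\qquad Z_3=\mathcal K\big(2\Psi_2(Z_1,Z_2)+\Psi_3(Z_1,Z_1,Z_1)\big).$$
Both are centered, the second because it is odd in $\Xi$. By Lemma 10, their differentials have norms at most $C\|Z_1\|_2/s$ and $C(\|Z_2\|_2/s+\|Z_1\|_2^2/s^2)$. Apply Lemma 12 with $q=2p$ to $Z_1$, and then with $q=p$ to $Z_2$ and $Z_3$. It shows that w.h.p. $Z_j=O_2(s^{1-j})$ for $j=1,2,3$. Lemma 10 and (5) also give $Z_2,Z_3=O_F(\sqrt r/s)$.

Now take $Z=Z_1+Z_2+Z_3$. By Lemma 10,
$$\Psi(Z)=\Psi_2(Z_1,Z_1)+2\Psi_2(Z_1,Z_2)+\Psi_3(Z_1,Z_1,Z_1)+O_F(\sqrt r/s^3).$$
With $\eta=r^{1/4}/s+\sqrt r/s^3$, we conclude from (4) and (5) that
$$R(X_0)=N_0+O_F(\eta),\qquad X_0=\mathbf W+D+O_F(\sqrt r/s). \tag{6}$$

### C.2 Proof of Theorem 4 and Proposition 1

We pass from (6) to global minimizers by an Eckart–Young comparison, in the manner of Barber and Ha (2018) and Uschmajew and Vandereycken (2020).

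For any $\theta\in[2\kappa\|N_0\|_2,\,s/2]$, hard thresholding of singular values shows that $X_0$ minimizes $\|X-X_0-2\kappa N_0\|_F^2+\theta^2\operatorname{rank}X$. So if $X=X_0+\Delta$ has rank $l$, then $4\kappa\langle N_0,\Delta\rangle\le\|\Delta\|_F^2+\theta^2(l-k)$. With (A2) and (6),
$$L(X)-L(X_0)\ge\frac{\|\Delta\|_F^2}{4\kappa}-C\eta\|\Delta\|_F-\frac{\theta^2(l-k)}{4\kappa}\ge-C\eta^2-\frac{\theta^2(l-k)}{4\kappa}. \tag{7}$$

*Theorem 4.* For $s\ge r^{1/8}$ we have $\eta\le2r^{1/4}/s\le2r^{1/8}$.

- If $l>k$, take $\theta=2\kappa\|N_0\|_2$. For $C_1$ large, (7) shows that $X$ has a larger penalized loss than $X_0$.
- If $l<k$, take $\theta=s/2$. The same conclusion holds once $s^2\ge C\mu$.

Every minimizer thus has rank $k$, and (7) gives $\|\Delta\|_F\le C\eta$. Its spectral error is at most $C(1+r^{1/4}/s)\le\varepsilon s$. Its Frobenius distance to $\mathbf W+D$ is at most $C\sqrt r/s\le\varepsilon\sqrt r$.

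*Proposition 1.* By (6) and (7), $X^*=\mathbf W+D+O_F(\sqrt r/s)$. W.h.p. the ball around $Y$ contains $\mathbf W+D$, so the projection $X'$ satisfies the same estimate. Also $X'=\mathbf W+O_2(1)$. Lemma 10 with $Z=X'-\mathbf W$ transfers both estimates to $\Pi(X')$, which has rank $r$. ∎

### C.3 Proof of Theorems 2 and 3

In Instance I, every $X$ satisfies
$$Y':=X+R(X)=Y+t\,ee^\top+t'H,\qquad t=\delta\langle H,Y-X\rangle,\quad t'=\delta\,e^\top(Y-X)e. \tag{8}$$
Let $X$ be a minimizer of rank $r$, decomposed as in Lemma 14. Put $w_i=x_i+d_i$, so that $Y'=\sum_iw_iu_iv_i^\top$.

**Claim.** *On the event of Lemma 13, the following conditions imply $s\ge c\,r^{1/8}$:*
$$|t|+|t'|\le Cs,\qquad w_i\ge s/4\ \text{ and }\ u_i^\top P_0v_i\ge0\ \text{ for } i\le r. \tag{9}$$

Let $U_r,V_r$ collect the first $r$ vectors $u_i,v_i$. Multiplying $Y'V_r=U_r\operatorname{Diag}(w_1,\dots,w_r)$ by $P^\perp$ gives
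$$\tfrac s4\|P^\perp U_r\|_F\le\|Y_\perp\|_2\|Q^\perp V_r\|_F+Cs .$$
Adding the symmetric inequality shows that $\|P^\perp U_r\|_F\le C$. Hence $U_rU_r^\top=P+O_F(1)$, and
$$\sum_{i\le r}w_iu_iv_i^\top=U_rU_r^\top Y'=\Pi(Y)+O_F(s).$$
Since $x_i\le w_i$ and $u_i^\top Hv_i\ge0$, it follows that $\langle H,X\rangle\le\langle H,\Pi(Y)\rangle+Cs$. By Lemma 13(iii),
$$\frac{\sqrt r}{2s^3}-C\le\langle H,Y_\perp\rangle\le\frac t\delta+Cs\le Cs,$$
which proves the claim.

*Theorem 2.* Suppose that $X$ has rank $r$ and $\|X-\mathbf W\|_2\le s/3$. For $i\le r$, we have $w_i\ge x_i\ge2s/3$ and $u_i^\top\mathbf Wv_i\ge s/3$. Also $|t'|\le s$.

Since $e^\top\mathbf W=0$, we have $|e^\top u_1|=|e^\top Xv_1|/x_1\le1/2$, and likewise $|e^\top v_1|\le1/2$. By Lemma 14, $(u_1,v_1)$ is a leading singular pair of $X+R(X)/2=\frac t2ee^\top+O_2(s)$. Therefore $|t|/2-Cs\le|t|/8+Cs$, and (9) holds. For $c$ small this contradicts the assumption on $s$. The event used does not depend on $\Omega$.

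*Theorem 3.* The hypothesis persists when $s$ increases, so we may assume $s\ge C$. We first find a number $x\in(0,Cs]$ such that appending a singular value $x$ to a matrix of rank $r$ raises $\Omega$ by at most $Csx$.

Take $\mathbf W$ equal to $s$ times the projector on the last $k$ coordinates, with $k=1$ for a separable penalty and $k=r+1$ for a rank penalty. Then $\Sigma\mathbf W=\mathbf W$. By hypothesis, there is an outcome with $\|\Sigma Y\|_2\le2s$ and a minimizer $X$ of rank $k$. Comparing it with zero gives
$$0\le\Omega(X)\le2s\|X\|_*-\tfrac14\|X\|_F^2 .$$
The smallest nonzero singular value $x_k$ of $X$ is thus at most $8s$.

- For a separable penalty, $\varphi(x_1)\le2sx_1$, and we take $x=x_1$.
- For a rank penalty, $L$ is stationary with respect to $x_k$, so deleting that component raises $L$ by at most $x_k^2$. Hence $\pi(r+1)-\pi(r)\le64s^2$, and we take $x=s$.

Now consider Instance I($Ks$), where $K$ is a large constant. Take an outcome in the event of Lemma 13 with a minimizer $X$ of rank $r$. The constants $C$ below do not depend on $K$.

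For $i>r$, adding $xu_iv_i^\top$ to $X$ cannot lower the objective. Thus $-d_ix+x^2+Csx\ge0$, which gives $w_i=d_i\le Cs$.

Next, $L(X)\le L(0)$ gives $\|X\|_F\le9\sqrt rKs$. Since $\delta\le1/20$, we get $|t'|\le\sqrt rKs/2$. Hence
$$Y'=\beta P_0+t\,ee^\top+\Xi,\qquad Ks/2\le\beta\le3Ks/2 .$$
The $(r+1)$-th singular value of $Y'$ is at most $Cs$, so $|t|\le Cs$ when $K$ is large. Then $Y'=\beta P_0+O_2(s)$, and its $r$ large singular values must be $w_1,\dots,w_r$.

For $i\le r$, we obtain $Ks/4\le w_i\le2Ks$ and $\beta u_i^\top P_0v_i\ge w_i-Cs\ge0$. Finally, $\|X\|_2\le2Ks$ gives $|t'|\le Ks$. So (9) holds with $Ks$ in place of $s$, and the claim concludes the proof. ∎

### C.4 Proof of Proposition 5

In this proof and the next, we absorb $\sqrt\lambda$ into $f$. We write $X=\hat W_{f,\lambda}$, $R=R(X)$, $Y=\sum_jy_ju_jv_j^\top$, and
$$a=f(3/2),\qquad b=f(3s/2),\qquad\vartheta=\varepsilon_0+1/s+r^{-1/4}.$$
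The choice of constants makes $\vartheta$ as small as needed. By (3),
$$|\xi^\top R\zeta|\le\|A\xi\|\,\|B\zeta\|\quad\text{for all vectors }\xi,\zeta. \tag{10}$$

By (8), $X$ is the image of $Y+t\,ee^\top+t'H$ under the proximal map of $\|A\cdot B\|_*$. The image of $Y$ is $X^\circ=\sum_j(y_j-f(y_j)^2)_+u_jv_j^\top$, as (3) with $\Sigma=I$ shows. Proximal maps are nonexpansive, so
$$d:=\|X-X^\circ\|_F\le|t|+|t'| .$$

*Step 1: bounding $t$.* Let $\xi,\zeta$ be unit vectors with $\|Y^\top\xi\|,\|Y\zeta\|\le C$. By (O1) and (O2), $\|X^\dagger\|_2\le2/s$ and $\|X^\top\xi\|\le C\vartheta s$. Also $\|X\zeta\|\le\|X^\circ\zeta\|+d\le C+d$. The identity $X=XX^\dagger X$ gives
$$|\xi^\top(Y-X)\zeta|\le C+C\vartheta d .$$
Taking $\xi=\zeta=e$ yields $|t'|\le C+C\vartheta|t|$, and so $d\le C(1+|t|)$.

Now take for $\xi,\zeta$ the normalized projections of $e$ from Lemma 13(ii). They satisfy $\|A\xi\|,\|B\zeta\|\le a$. Then (8) and (10) give $c|t|\le a^2+C+C\vartheta|t|$, hence
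$$|t|+d\le C(1+a^2). \tag{11}$$

*Step 2: $a\ge1$.* We have $P^\perp X^\circ=X^\circ Q^\perp$ and $\|P^\perp X\|_2\le C\vartheta s$. Therefore
$$\|P^\perp X^\circ\|_F\le d+\|P^\perp XX^\dagger XQ^\perp\|_F\le d+C\vartheta\big(\|P^\perp X^\circ\|_F+d\big),$$
so $\|P^\perp X^\circ\|_F\le3d$. If $a<1$, Lemma 13(i) gives $\|P^\perp X^\circ\|_F\ge\sqrt r/2$. This contradicts (11) for large $r$.

*Step 3: the total shrinkage.* We have
$$Y-X^\circ=\sum_{j\le r}\min\{y_j,f(y_j)^2\}\,u_jv_j^\top+Y_\perp-P^\perp X^\circ .$$
For $j\le r$, we have $y_j\in[s/2,3s/2]$ and $u_j^\top P_0v_j\ge(y_j-C)/s\ge1/2$. Take the inner product with $H$, and use $\langle H,Y_\perp\rangle\ge-C$:
$$\tfrac12\sqrt r\,\min\{s/2,\,b^2\}\le|t|/\delta+4d+C\le C(1+|t|).$$
By (O2), $1+|t|\le C\vartheta\sqrt r\,s$, so the minimum equals $b^2$. With (11) and $a\ge1$, we obtain $\sqrt r\,b^2\le Ca^2$. ∎

### C.5 Proof of Proposition 6

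Write $\Xi=\mathcal A^{-1}\Xi^\circ$ as in Lemma 13. The operator $\mathcal A$ is the identity on $T$, and $\mathcal A^\top$ is the identity on $T^\perp$. Hence $D=\mathcal P_T\Xi^\circ$ and $\Sigma(\Xi-D)=\Xi_{22}$.

A matrix that is $O_F(\vartheta\sqrt r)$ is the sum of a matrix of rank at most $r/4$ and a matrix that is $O_2(\vartheta)$. So (O3) and Lemma 10 give
$$X=\Pi(Y)-\delta\begin{pmatrix}0&J^\top\Xi_{22}\\ \Xi_{22}J&0\end{pmatrix}+\Delta_1+O_2(\vartheta),\qquad R=\Xi_{22}+\Delta_2+O_2(\vartheta), \tag{12}$$
where $\Delta_1$ and $\Delta_2$ have rank at most $r/4$.

*Step 1: $a\ge1$.* By Lemma 13(i), $\ker\Delta_2$ contains a unit vector $\zeta$ spanned by right singular vectors of $Y_\perp$ with singular value above $3/2$. Take $\xi=Y_\perp\zeta/\|Y_\perp\zeta\|$. Then (10) and (12) give $a^2\ge3/2-C\vartheta\ge1$.

*Step 2: a pair of directions avoiding $\Delta_1$ and $\Delta_2$.* Let $AXB=\tilde U\tilde S\tilde V^\top$ be a thin SVD. By (O1), the maps $h\mapsto u=A^{-1}\tilde Uh$ and $h\mapsto v=B^{-1}\tilde Vh$ are bijections from $\mathbb R^r$ to the column and row spaces of $X$. By (3),
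$$Rv=A^2u,\qquad R^\top u=B^2v. \tag{13}$$

For a unit vector $w\in\operatorname{range}Q\cap\ker\Delta_1$, (12) gives $\|PXw\|\le3s$ and $P^\perp Xw=\delta\,\Xi_{22}Jx+O(\vartheta)$, for some unit $x\in\mathbb R^r$. By (2), the latter vector has norm $\delta+O(\vartheta)$. So $X$ maps this subspace injectively onto a subspace $\mathcal U$ of dimension at least $3r/4$. Define $\mathcal V$ from $X^\top$ in the same way.

The conditions $u\in\mathcal U$, $v\in\mathcal V$ and $\Delta_2Q^\perp v=0$ impose at most $3r/4$ linear constraints on $h$. Choose $h\ne0$ satisfying them. Write $u'=Pu$, $u''=P^\perp u$, $v'=Qv$ and $v''=Q^\perp v$. Then, for some unit vectors $x,x'$,
$$\|u'\|\le Cs\|u''\|,\quad\|v'\|\le Cs\|v''\|,\quad\frac{u''}{\|u''\|}=\Xi_{22}Jx+O(\vartheta),\quad\frac{v''}{\|v''\|}=\Xi_{22}^\top Jx'+O(\vartheta).$$

By (2), $\|Y_\perp^\top u''\|^2=(2+O(\vartheta))\|u''\|^2$. By Markov's inequality, at least a tenth of $\|u''\|^2$ is carried by singular values at most $3/2$. The same holds for $v''$. Hence
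$$\|Au''\|\ge\tfrac a4\|u''\|,\qquad\|Bv''\|\ge\tfrac a4\|v''\| .$$
By (12), the last identity in (2), and $a\ge1$,
$$|u''^\top Rv''|\le C\vartheta\|u''\|\|v''\|\le\tfrac12\|Au''\|\|Bv''\| .$$

*Step 3: bounding the angle.* Since $A$ commutes with $P$, (13) and (10) give
$$\|Au''\|^2=u''^\top Rv'+u''^\top Rv''\le\|Au''\|\big(\|Bv'\|+\tfrac12\|Bv''\|\big).$$
Symmetrically, $\|Bv''\|\le\|Au'\|+\frac12\|Au''\|$. Adding the two bounds,
$$\|Au''\|+\|Bv''\|\le2\big(\|Au'\|+\|Bv'\|\big).$$
The left side is at least $\frac a4(\|u''\|+\|v''\|)$. Since $y_r\ge3s/2$, the right side is at most $Cbs(\|u''\|+\|v''\|)$. Therefore $b/a\ge c/s$. ∎

### C.6 Proof of Theorem 9

Write $s=\mathbf s$, $\lambda=\lambda_0\ge1$ and $\omega=\lambda^{-1/2}r^{-1/4}$. We assume that $s/(\lambda r^{1/4})$ exceeds a large constant. All constants $C$ below are independent of $\lambda$. W.h.p., $A=\omega P+P^\perp$ and $B=\omega Q+Q^\perp$.

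*Step 1: a candidate that anticipates the penalty.* Let $F_{21},F_{12}$ be the off-diagonal blocks of $D-\Xi$, each projected on a spectral ball of large constant radius. The projections are odd and nonexpansive, and w.h.p. they change nothing. With $\Gamma$ from Lemma 16, set
$$g=\lambda\omega\,\Gamma_{\rm off}(\mathbf S,\,F_{21}/\omega,\,F_{12}/\omega).$$
This is an odd, $(C\lambda/s)$-Lipschitz function of $\Xi$, and $g=O_F(\lambda\sqrt r/s)$. By Lemma 12, both $g$ and $\mathcal M^{-1}g$ are $O_2(\lambda/s)$ w.h.p.

Define $X_0$ and $N_0$ as in Appendix C.1, now with $Z=Z_1+Z_2-\mathcal M^{-1}g$. Then $\Psi(Z)=\Psi_2(Z_1,Z_1)+O_F(\lambda\sqrt r/s^2)$. By (4) and (5),
$$R(X_0)=N_0+g+O_F(1),\qquad X_0=\mathbf W+D+O_F(\lambda\sqrt r/s). \tag{14}$$

*Step 2: changing bases.* Let $\mathcal O$ be the direct rotation (Davis and Kahan, 1970) from the range of $\mathbf U$ to that of $P$. It satisfies $\mathcal O=I+O_2(1/s)$ and $\mathbf U^\top\mathcal O\mathbf U=K$, where $K=(\mathbf U^\top P\mathbf U)^{1/2}$. Define $\mathcal O'$ likewise on the right, and write $\tilde X=\mathcal O^\top X\mathcal O'$. In these bases, both weight matrices equal $\operatorname{Diag}(\omega I,I)$.

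We have $(I-K)\mathbf S=(I+K)^{-1}\mathbf U^\top P^\perp\mathbf W\mathbf V=O_2(1)$, and similarly on the right. Hence $(\tilde X_0)_{11}=\mathbf S+O_2(1)$.

The matrix $X_0-\Pi(Y)$ is $O_2(1)$, has rank at most $2r$, and equals $\mathcal P_T(D-\Xi)+O_F(\lambda\sqrt r/s)$. The off-diagonal blocks of $\tilde X_0$ are therefore $O_2(1)$, and equal $F_{21},F_{12}$ up to $O_F(\lambda\sqrt r/s)$.

*Step 3: the candidate is almost optimal.* In the new bases, $\omega^{-2}AX_0B$ is the rank-$r$ completion of the triple $\big((\tilde X_0)_{11},(\tilde X_0)_{21}/\omega,(\tilde X_0)_{12}/\omega\big)$. Lemma 16 applies to this triple. Let $\Gamma^0$ be the resulting matrix, rotated back.

The matrix $A^{-1}N_0B^{-1}/\lambda$ is normal at $AX_0B$, and its lower right block in the new bases is $O_2(1/\lambda)$. For $\lambda$ large, Lemma 16(ii) shows that $\lambda A\Gamma^0B+N_0$ is a subgradient of the penalty at $X_0$. Moreover,
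$$\|\lambda A\Gamma^0B-g\|_F\le C\lambda\omega^2\sqrt r+\frac{C\lambda\omega}s\Big(\sqrt r+\frac{\lambda\sqrt r}{\omega s}\Big)+\frac Cs\|g\|_F\le C .$$
The three terms come from the upper left block, from Lemma 16(iii), and from the rotations.

By (14), the objective has a subgradient of size $O_F(1)$ at $X_0$. Strong convexity gives $\hat W:=\hat W_{f,\lambda}=X_0+O_F(1)$. Hence $\hat W-\mathbf W$ and $R(\hat W)$ are $O_2(1)$, and
$$\|\hat W-\mathbf W-D\|_F\le C+C\lambda\sqrt r/s\le Cr^{1/4}.$$
This proves (O2) and (O3) for large $r$.

*Step 4: the rank.* In the new bases, $\Theta=A\hat WB$ has an invertible upper left block, and $\|K_1\|_2,\|K_2\|_2\le C/(\omega s)\le1/4$. The subgradient in (3) has a lower right block of norm at most $C/\lambda$, which is at most $1/4$ once $\lambda_0$ is large. Lemma 15 gives (O1). ∎
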